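# Inefficiency of unbiased estimators for the invariant distribution function of a diffusion process sampled at a fixed step

Claude

*Autonomous unpublished manuscript*

## Abstract

When a stationary scalar diffusion with unknown drift is observed continuously, its invariant distribution function has many estimators that are both unbiased and asymptotically efficient. We show that there are none when the process is observed at a fixed time step. The diffusion coefficient is known and equal to one. The results are local, at any smooth drift that has bounded derivatives and, near infinity, points inward and stays away from zero. Every estimator that is unbiased in a uniform vicinity of such a drift obeys the Cramér–Rao inequality of the larger model in which the diffusion coefficient is unknown. For every step and every point of the line, this bound is strictly larger than the local asymptotic minimax risk. For increments of the distribution function, the ratio of the two can be arbitrarily large.

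## 1 Introduction

The subject of this note is the estimation of the invariant distribution function of a stationary scalar diffusion, with unknown drift and known diffusion coefficient. If the whole trajectory is available, the empirical distribution function is unbiased and asymptotically efficient, both at a point (Kutoyants, 1997) and for the integrated mean square error (Kutoyants and Negri, 2001). Kutoyants (2004) used the known diffusion coefficient to build a whole class of further unbiased estimators. Negri (2006) proved, under moment and continuity conditions, that they attain the same local minimax bound. With continuous observation, therefore, unbiasedness costs nothing at the first order.

We ask whether this conclusion extends to observations at times $0,\Delta,\dots,n\Delta$, with $\Delta$ fixed. The data then form a Markov chain. Empirical estimators of its invariant law are efficient if nothing is known about the chain, or only its reversibility (Penev, 1991; Greenwood and Wefelmeyer, 1999). Further structure may allow improvements; see Azaïs, Henry and Péchoux (2026) for known or parametric kernels on a discrete space. Sampled diffusions have such structure, which Gobet, Hoffmann and Reiß (2004) used to estimate the coefficients. One might thus hope for an efficient member in some larger class of unbiased estimators.

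We prove that no such class exists, for unit diffusion coefficient and under condition $\mathcal C$ below. The obstruction applies to every unbiased estimator, whatever its form, and to every $\Delta>0$. In regular exponential families, under mild conditions, the best unbiased estimators are efficient (Portnoy, 1977). Pfanzagl (1993) showed by example that this is not a general rule. To our knowledge, the question has not been settled before for sampled diffusions.

The reason for the failure is homogenization. A rapidly oscillating drift produces in the limit a diffusion with a smaller diffusion coefficient (Bensoussan, Lions and Papanicolaou, 1978; see Pavliotis and Stuart, 2007, for statistical consequences). A continuous record detects the difference through its quadratic variation, but a finite sample does not. Unbiasedness passes to the limit by analyticity. An unbiased estimator is therefore also unbiased for models with a wrong diffusion coefficient, and cannot profit from knowing the right one. The use of the whole span of the likelihood ratios, and not only of the scores, goes back to Barankin (1949).

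Section 2 contains the assumptions and the estimates on transition densities. Section 3 gives the bound for unbiased estimators, and Section 4 constructs biased estimators that approach the ordinary information bound. Section 5 proves that the two bounds always differ. Section 6 gives examples.

## 2 Preliminaries

We observe $Y_i=X_{i\Delta}$, $0\le i\le n$, where $X$ is the stationary solution of
$$dX_t=S(X_t)\,dt+dW_t. \tag{1}$$
Its invariant law $\mu_S$ has density $f_S\propto\exp(2\int_0^xS)$ and distribution function $F_S$. Throughout, the central drift $S_*$ satisfies the following condition.

$\mathcal C$. *The function $S_*$ is smooth, its derivatives of every order $\ge1$ are bounded, and $\limsup_{|x|\to\infty}\operatorname{sgn}(x)S_*(x)<0$.*

Let $V_\delta$ be the set of measurable $S$ with $\sup|S-S_*|<\delta$. For small $\delta$, uniformly on $V_\delta$,
$$\min(F_S,1-F_S)\le Cf_S,\qquad f_S(x)\le Ce^{-c|x|}. \tag{2}$$
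Hence the Poincaré inequality holds with a uniform constant (Muckenhoupt, 1972), and the spectral gap is uniformly positive.

The symbols $\mu,f,\mathbf E$, the generator $L=\frac12\partial^2+S_*\partial$ and the semigroup $P_t$ refer to $S_*$. We write $\mathbf E^z$ when $X_0=z$, and $\mu g=\int g\,d\mu$. The norm of $P_\Delta$ on centred functions in $L^2(\mu)$ is $1-\gamma<1$. Let $p_t(x,y)=p^x_t(y)$ be the transition density with respect to $\mu$; it is smooth, positive and symmetric. Let $Q$ be the law of $(Y_0,Y_1)$. Norms $\|\cdot\|_q$ and products $\langle\cdot,\cdot\rangle$ are taken under $\mu$ or $Q$, according to the number of variables.

We embed the model in a larger one. For real, compactly supported, measurable $u,v$ with $|u|,|v|\le1/2$, consider the diffusion with generator
$$\frac1{2(1+u)f}\,\partial\,(1+v)f\,\partial .$$
Let $p^{u,v}_t$ be its transition density with respect to $(1+u)\mu$. Its invariant law is proportional to $(1+u)\mu$, and its squared diffusion coefficient is $(1+v)/(1+u)$. If $u=v$ is smooth, it is of the form (1), with $S=S_*+u'/(2+2u)$.

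For $u,v\in C_c^\infty$ put
$$\begin{aligned}
\dot p_t^{u,v}(x,y)&=-\langle p^x_{t/2},u\,p^y_{t/2}\rangle-T_t(x,y)-T_t(y,x),\\
T_t(x,y)&=\int_0^{t/2}\Big\{\langle p_s^x,u\,Lp^y_{t-s}\rangle+\tfrac12\langle (p_s^x)',v\,(p^y_{t-s})'\rangle\Big\}ds .
\end{aligned}\tag{3}$$
This is Duhamel's formula with the time integral cut at its midpoint. With $G^x=\int_0^\infty e^{-\lambda t}p^x_t\,dt$, its Laplace transform is
$$\dot G^{u,v}(x,y)=-\lambda\langle G^x,uG^y\rangle-\tfrac12\langle (G^x)',v(G^y)'\rangle. \tag{4}$$
Set $D_{u,v}=\dot p^{u,v}_\Delta/p_\Delta$. The score of one transition is
$$\ell_{u,v}(x,y)=u(y)+D_{u,v}(x,y).$$

The point of the first lemma is that no derivative of $u$ or $v$ is controlled.

**Lemma 1.** *Fix a compact interval $I$ and $2\le q<\infty$. There is $\varepsilon>0$ with the following properties. Let $B$ be the set of pairs of complex functions supported in $I$ with $\|u\|_\infty,\|v\|_\infty<\varepsilon$.*

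*(i) The map $(u,v)\mapsto p^{u,v}_\Delta/p_\Delta$ extends to a holomorphic map $B\to L^q(Q)$. Its derivative at the origin in a smooth direction $(u,v)$ is $D_{u,v}$.*

*(ii) Let $(u_k,v_k)$ and $(u,v)$ be real pairs in $B$. If $u_k\to u$ and $(1+v_k)^{-1}\to(1+v)^{-1}$ weakly\* in $L^\infty$, then $p_\Delta^{u_k,v_k}/p_\Delta\to p_\Delta^{u,v}/p_\Delta$ in $L^q(Q)$.*

*Proof.* We first bound the kernel on $I\times I$, using the exponential weights of Davies (1987). For complex coefficients, compare Auscher, McIntosh and Tchamitchian (1998).

Choose $\eta\in(0,1)$ with $q(1-\eta)^2\ge q-1$, and put $\varepsilon=\eta/18$. Let $\lambda=\kappa^2/2$, where $\operatorname{Re}\kappa\ge\Delta^{-1/2}$ and $|\operatorname{Im}\kappa|\le2\operatorname{Re}\kappa$. On $H^1(\mu)$ define
$$\mathcal E^{u,v}(\varphi,\psi)=\tfrac12\int\{\kappa^2(1+u)\varphi\psi+(1+v)\varphi'\psi'\}\,d\mu,\qquad N(\psi)^2=|\kappa|^2\|\psi\|_2^2+\|\psi'\|_2^2 .$$
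If $\omega$ is real and bounded and $|\omega'|\le(1-\eta)\operatorname{Re}\kappa$, then
$$\begin{aligned}2\operatorname{Re}\{\bar\kappa\,\mathcal E^{0,0}(e^{-\omega}\psi,e^{\omega}\bar\psi)\}
&=\operatorname{Re}\kappa\,\{N(\psi)^2-\|\omega'\psi\|_2^2\}+2\operatorname{Im}\kappa\int\omega'\operatorname{Im}(\psi'\bar\psi)\,d\mu\\&\ge\eta\operatorname{Re}\kappa\;N(\psi)^2 .\end{aligned}$$
Replacing $(0,0)$ by $(u,v)\in B$ changes $2\mathcal E$ by at most $3\varepsilon N(\psi)^2$. Since $|\kappa|\le3\operatorname{Re}\kappa$,
$$|\mathcal E^{u,v}(e^{-\omega}\psi,e^\omega\bar\psi)|\ge\eta N(\psi)^2/12 .$$

By the Lax–Milgram lemma, the equation $\mathcal E^{u,v}(G^{u,v}(\cdot,y),\psi)=\psi(y)$, $\psi\in H^1(\mu)$, has a unique solution, holomorphic in $(u,v,\kappa)$. On $I$ we have $|\psi|\le C|\kappa|^{-1/2}N(\psi)$. Take $\omega(z)=(1-\eta)\operatorname{Re}\kappa\,\min(|z-y|,|I|)$ and $\psi=e^\omega G^{u,v}(\cdot,y)$. This gives
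$$|G^{u,v}(x,y)|\le C|\kappa|^{-1}e^{-d\operatorname{Re}\kappa},\qquad d=(1-\eta)|x-y|,\quad x,y\in I .$$

For real pairs and $t\le\Delta$,
$$p^{u,v}_t(x,y)=\frac1{2\pi i}\int e^{\kappa^2t/2}\,G^{u,v}(x,y)\,\kappa\,d\kappa$$
along $\kappa=d/t+t^{-1/2}+|s|/2+is$, $s\in\mathbb R$. For complex pairs we take this as the definition. On the contour,
$$\operatorname{Re}(\kappa^2t/2-d\kappa)\le1-ts^2/4-d^2/(2t),$$
so $|p_t^{u,v}|\le Ct^{-1/2}e^{-d^2/(2t)}$.

On the other hand, Girsanov's theorem expresses $\sqrt{f(x)f(y)}\,p_t(x,y)$ as the Gaussian kernel times the Brownian bridge expectation of $\exp\{-\frac12\int(S_*^2+S_*')\}$. Jensen's inequality then gives $p_t\ge ct^{-1/2}e^{-|x-y|^2/(2t)}$ on $I\times I$. By the choice of $\eta$,
$$|p_t^{u,v}|^q/p_t^{q-1}\le Ct^{-1/2}\qquad\text{on }I\times I,\quad 0<t\le\Delta. \tag{5}$$

To pass to the whole line, let $\bar x$ be the point of $I$ nearest to $x$. Let $H_x$ be the law of the entrance time into $I$ from $x$, and $p^\circ$ the density of the process killed at that time. Neither depends on $(u,v)$. The strong Markov property and symmetry give
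$$p^{u,v}_\Delta(x,y)=p^\circ_\Delta(x,y)+\iint_{s+r<\Delta}p^{u,v}_{\Delta-s-r}(\bar x,\bar y)\,H_x(ds)H_y(dr). \tag{6}$$
We use this formula also for complex pairs. By Hölder's inequality, (5), and (6) with $u=v=0$,
$$\Big|\frac{p_\Delta^{u,v}}{p_\Delta}\Big|^q\le C+\frac C{p_\Delta}\iint_{s+r<\Delta}(\Delta-s-r)^{-1/2}H_x(ds)H_y(dr).$$
The right side does not depend on $(u,v)$, and it is $Q$-integrable. Indeed, by stationarity $\int H_x\,\mu(dx)$ has a nonincreasing density on $(0,\infty)$, and near $s+r=\Delta$ one of $s,r$ exceeds $\Delta/4$. Pointwise holomorphy and this domination give holomorphy in $L^q(Q)$. Differentiating the equation for $G^{u,v}$ gives (4), which proves (i).

For (ii), fix $\kappa$ and $y$. The functions $G_k=G^{u_k,v_k}(\cdot,y)$ are bounded in $H^1(\mu)$. The fluxes $(1+v_k)fG_k'$ have derivative $\kappa^2(1+u_k)fG_k-2\delta_y$, so their local variations are bounded. Along a subsequence, $G_k\to G$ weakly and locally uniformly, and the fluxes converge in $L^2_{\rm loc}$ to some $\Xi$. Then $fG'=\Xi/(1+v)$ and $\Xi'=\kappa^2(1+u)fG-2\delta_y$. By uniqueness, $G=G^{u,v}(\cdot,y)$. Dominated convergence in the contour integral, in (6) and under $Q$ finishes the proof. ∎

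Put $\varpi(z)=1+|z|$.

**Lemma 2.** *For $j,k\ge0$, $1\le q<\infty$, $0<t\le\Delta$ and $u,v\in C_c^\infty$,*
$$\mathbf E^z\big|(\partial_z^j\partial_t^kp_t/p_t)(z,X_t)\big|^q\le Ct^{-q(j+2k)/2}\varpi(z)^{kq}, \tag{7}$$
$$\|\partial_t^k\dot p^{u,v}_\Delta/p_\Delta\|_q\le C\big(\|\varpi^{k+1}u\|_q+\|\varpi^kv\|_q\big), \tag{8}$$
$$\|\ell_{u,u}\|_2\le C\|u\|_2. \tag{9}$$

*Proof.* We use coupling by change of measure, as in Arnaudon, Thalmaier and Wang (2006). Start $X$ at $z$ and put
$$\xi_s=S_*(X_s+h(1-s/t))-S_*(X_s)+h/t,\qquad M_h=\exp\Big(\int_0^t\xi\,dW-\tfrac12\int_0^t\xi^2ds\Big).$$
Under the weight $M_h$, the process $X_s+h(1-s/t)$ is the diffusion started at $z+h$. Thus
$$p_t(z+h,X_t)/p_t(z,X_t)=\mathbf E^z(M_h\mid X_t).$$
By $\mathcal C$, the $j$-th derivative of $M_h$ at $h=0$ has $L^q$ norm at most $Ct^{-j/2}$. This proves (7) for $k=0$. The general case follows from $\partial_tp=L_zp$.

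Let $\partial^\alpha,\partial^\beta$ denote derivatives in time and in the integration variable. Then
$$\frac{\langle\partial^\alpha p_s^x,\,w\,\partial^\beta p^y_{\Delta-s}\rangle}{p_\Delta(x,y)}
=\mathbf E\Big[w(X_s)\frac{\partial^\alpha p_s}{p_s}(X_s,X_0)\frac{\partial^\beta p_{\Delta-s}}{p_{\Delta-s}}(X_s,X_\Delta)\,\Big|\,X_0=x,X_\Delta=y\Big].$$
Given $X_s=z$, the two ratios are independent, and by reversibility both obey (7). Jensen's inequality therefore bounds the $L^q(Q)$ norm. In (3) and its $t$-derivatives, time derivatives fall only on kernels with time at least $\Delta/2$. The other kernel carries at most one space derivative, which costs the integrable factor $s^{-1/2}$. This proves (8).

When $k=0$ and $v=u$, the weight $\varpi$ comes only from the term $\langle p_s^x,uS_*(p^y_{\Delta-s})'\rangle$. Write
$$uS_*=m+(fw)'/f,\qquad m=\mu(uS_*),\qquad w=f^{-1}\int_{-\infty}^x(uS_*-m)f .$$
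Let $\Phi$ be centred, with $\Phi'\in C_c^\infty$. Integration by parts gives $2\|S_*\Phi\|_2^2=-\mu(S_*'\Phi^2+2S_*\Phi\Phi')$. With the Poincaré inequality this yields $\|S_*\Phi\|_2\le C\|\Phi'\|_2$. Since $\langle w,\Phi'\rangle=-\langle u,S_*\Phi\rangle$, we obtain $\|w\|_2+|m|\le C\|u\|_2$. After one more integration by parts, the term in question equals
$$m\langle p_s^x,(p^y_{\Delta-s})'\rangle-\langle (p_s^x)',w\,(p^y_{\Delta-s})'\rangle-\langle p_s^x,w\,(p^y_{\Delta-s})''\rangle .$$
These three terms are bounded as before, now without a weight. This proves (9). ∎

By (9), $\ell_{u,u}$ and $D_{u,u}$ extend to all $u\in L^2(\mu)$. Differentiating $\int p^{u,v}_\Delta(x,y)(1+u(y))\mu(dy)=1$ and using symmetry, we get
$$\mathbf E(\ell_{u,v}\mid Y_0)=0,\qquad \mathbf E(\ell_{u,v}\mid Y_1)=(u-P_\Delta u)(Y_1). \tag{10}$$
In particular $\|\ell_{u,v}\|_2\ge\gamma\|u-\mu u\|_2$. So the tangent space $\mathcal T=\{\ell_{u,u}:u\in L^2(\mu)\}$ of model (1) is closed.

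For $\psi\in L^2(Q)$, put $m(x)=\mathbf E(\psi\mid Y_0=x)$, $h=(1-P_\Delta)^{-1}(m-\mu m)$ and
$$\Pi\psi(x,y)=\psi(x,y)-m(x)+h(y)-P_\Delta h(x).$$
The operator $\Pi$ has norm at most $C/\gamma$, and it fixes every $\psi$ with $m=0$. The centred sum of the $\psi(Y_{i-1},Y_i)$ equals the martingale $\sum\Pi\psi(Y_{i-1},Y_i)$ plus $h(Y_0)-h(Y_n)$. Its asymptotic variance is thus $\|\Pi\psi\|_2^2$. By (10),
$$\langle\Pi\psi,\ell_{u,v}\rangle=\mathbf E\big[\psi\cdot(u(Y_0)-\mu u+\ell_{u,v})\big]. \tag{11}$$
For a function $g$ of $x$ alone, this reads $\langle\Pi g,\ell_{u,v}\rangle=\langle g-\mu g,u\rangle$.

## 3 The bound for unbiased estimators

For $g\in L^2(\mu)$ define
$$R(g)=\sup_{u\in C_c^\infty}\frac{\langle g-\mu g,u\rangle^2}{\|\ell_{u,u}\|_2^2},\qquad
\widetilde R(g)=\sup_{u,v\in C_c^\infty}\frac{\langle g-\mu g,u\rangle^2}{\|\ell_{u,v}\|_2^2}, \tag{12}$$
with $0/0=0$. These are the information bounds for $\mu_Sg$ when the diffusion coefficient is known and unknown, respectively. By (11), they are the squared norms of the projections of $\Pi g$ on $\mathcal T$ and on the closure of $\{\ell_{u,v}\}$. Hence $R(g)\le\widetilde R(g)\le\|\Pi g\|_2^2$.

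**Theorem 1.** *Assume $\mathcal C$. Let $g$ be bounded and measurable, $n\ge1$ and $\delta>0$. If $U=U(Y_0,\dots,Y_n)$ satisfies $\mathbf E_SU=\mu_Sg$ for all $S\in V_\delta$ with $S-S_*\in C_c^\infty$, then*
$$\operatorname{Var}_{S_*}U\ge\frac{\widetilde R(g)}{n+\gamma^{-2}}. \tag{13}$$

*Proof.* We may assume $\mathbf EU^2<\infty$. Fix $I$, and apply Lemma 1 with $q=2n$. By Hölder's inequality,
$$\Lambda(u,v)=\prod_{i=0}^n(1+u(Y_i))\prod_{i=1}^n\frac{p^{u,v}_\Delta}{p_\Delta}(Y_{i-1},Y_i)$$
is holomorphic from $B$ into $L^2$. For real pairs, $\Lambda(u,v)/(1+\mu u)$ is the likelihood ratio of the stationary sample. The function
$$\Psi(u,v)=\mathbf E[U\Lambda(u,v)]-\int g(1+u)\,d\mu$$
is therefore holomorphic on $B$.

Let $u$ be real, smooth and supported in $I$. Unbiasedness gives $\Psi(zu,zu)=0$ for small real $z$. By analytic continuation in $z$, we get $\Psi(u,u)=0$ whenever $\|u\|_\infty<\varepsilon$, however large $u'$ is.

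Apply this to $u_k(x)=z\chi(x)\sin kx$, where $\chi$ is real, smooth and supported in $I$, and $z$ is real and small. Weakly\*,
$$u_k\to0,\qquad (1+u_k)^{-1}\to(1-z^2\chi^2)^{-1/2}.$$
The first product in $\Lambda(u_k,u_k)$ is bounded and tends weakly\* to $1$ on $\mathbb R^{n+1}$. The second converges in $L^2$ by Lemma 1(ii). Consequently
$$\Psi\big(0,\sqrt{1-z^2\chi^2}-1\big)=0 .$$
Thus $U$ is unbiased also for a diffusion whose squared diffusion coefficient is $\sqrt{1-z^2\chi^2}$.

Divide by $z^2$ and let $z\to0$. The derivative of $\Psi$ at the origin vanishes in the direction $(0,\chi^2)$. Every $v\in C_c^\infty$ equals $(\chi+v/4)^2-(\chi-v/4)^2$, where $\chi=1$ on the support of $v$. The derivative also vanishes in the directions $(u,u)$. Since $I$ is arbitrary, it vanishes for all $u,v\in C_c^\infty$. This means that
$$\operatorname{Cov}\Big(U,\;u(Y_0)+\sum_{i=1}^n\ell_{u,v}(Y_{i-1},Y_i)\Big)=\langle g-\mu g,u\rangle .$$
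By (10), the variance of the second argument is
$$\|u-\mu u\|_2^2+n\|\ell_{u,v}\|_2^2\le(n+\gamma^{-2})\|\ell_{u,v}\|_2^2 .$$
The Cauchy–Schwarz inequality gives (13). ∎

## 4 A class of biased estimators

We now show that the smaller bound $R$ can be approached uniformly on the vicinities $V_\delta$, with no smoothness assumption on their elements.

**Lemma 3.** *Let $\phi(x,y)$ be a finite sum of products $\alpha(x)\beta(y)$ with $\alpha',\beta'\in C_c^\infty$, and put $\Theta(S)=\mathbf E_S\phi(Y_0,Y_1)$. For small $\delta$ there are uniformly bounded, locally Lipschitz functions $\Gamma_{S_1,S_2}$, $S_1,S_2\in V_\delta$, such that*
$$\Theta(S_2)-\Theta(S_1)=\int\Gamma_{S_1,S_2}\,d(\mu_{S_2}-\mu_{S_1}). \tag{14}$$
*Write $\Gamma=\Gamma_{S_*,S_*}$. For each $c>0$,*
$$\lim_{\delta\to0}\sup_{S_1,S_2\in V_\delta}\int(\Gamma_{S_1,S_2}'-\Gamma')^2e^{-c|x|}dx=0 .$$
*Moreover,*
$$\langle\Gamma-\mu\Gamma,u\rangle=\langle\Pi\phi,\ell_{u,u}\rangle,\qquad u\in L^2(\mu). \tag{15}$$

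*Proof.* It suffices to treat one product. Let $\alpha_s=P_s^{S_1}\alpha$ and $\beta_s=P_s^{S_2}\beta$, with dots for derivatives in $s$. The function $\dot\alpha_s=P^{S_1}_sL_{S_1}\alpha$ is uniformly bounded. By (2), so is
$$\alpha_s'=\frac2{f_{S_1}}\int_{-\infty}^x\dot\alpha_sf_{S_1}=-\frac2{f_{S_1}}\int_x^\infty\dot\alpha_sf_{S_1}.$$
The same holds for $\beta_s$.

Put $E_s=\dot\alpha_s\beta_{\Delta-s}+\frac12\alpha_s'\beta_{\Delta-s}'$. Integration by parts gives $\mu_{S_1}E_s=0$ and $\frac d{ds}\mu_{S_2}(\alpha_s\beta_{\Delta-s})=\mu_{S_2}E_s$. Also $\Theta(S_1)=\mu_{S_1}(\alpha_\Delta\beta)$ and $\Theta(S_2)=\mu_{S_2}(\alpha\beta_\Delta)$. Hence (14) holds with
$$\Gamma_{S_1,S_2}=\alpha_\Delta\beta-\int_0^\Delta\big(\dot\alpha_s\beta_{\Delta-s}+\tfrac12\alpha_s'\beta'_{\Delta-s}\big)ds. \tag{16}$$
Using $\alpha_s''=2\dot\alpha_s-2S_1\alpha_s'$, its analogue for $\beta_s$, and an integration by parts in $s$, we find
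$$\Gamma_{S_1,S_2}'=\alpha_\Delta\beta'+\alpha'\beta_\Delta-\int_0^\Delta\big(2\dot\alpha_s\beta'_{\Delta-s}+2\alpha_s'\dot\beta_{\Delta-s}-(S_1+S_2)\alpha_s'\beta'_{\Delta-s}\big)ds .$$
This is bounded by $C\varpi$. Girsanov's theorem gives $\|P^S_s\varphi-P_s\varphi\|_\infty\le C\delta\|\varphi\|_\infty$ for $s\le\Delta$ and $S\in V_\delta$. So all the factors converge pointwise as $S_1,S_2\to S_*$ uniformly, and dominated convergence proves the limit.

Finally, differentiate $\Theta$ along $f_S\propto(1+zu)f$, with $u\in C_c^\infty$. Formula (14) gives the left side of (15). Lemma 1 and (11) give the right side. By (9), the identity extends to $L^2(\mu)$. ∎

**Theorem 2.** *Assume $\mathcal C$. For every $\epsilon>0$ and all sufficiently small $\delta$, there are estimators $U_n(A)$, indexed by the intervals $A\subset\mathbb R$, such that*
$$\limsup_{n\to\infty}\ \sup_A\Big\{\sup_{S\in V_\delta}n\,\mathbf E_S\big(U_n(A)-\mu_S(A)\big)^2-R(1_A)\Big\}\le\epsilon .$$

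As the local minimax formulation allows, these estimators depend on $S_*$, $\delta$ and $\epsilon$.

*Proof.* Let $g=1_A$, and let $\ell$ be the projection of $\Pi g$ on $\mathcal T$, so that $\|\ell\|_2^2=R(g)$. Choose $\phi$ as in Lemma 3 with $\|\phi-(\ell-\Pi g)\|_2\le\epsilon$. The indicators of intervals are totally bounded in $L^2(\mu)$, so finitely many $\phi$ serve for all $A$.

The function $\ell-\Pi g$ is fixed by $\Pi$ and orthogonal to $\mathcal T$. Hence (15) and (9) give $\|\Gamma-\mu\Gamma\|_2\le C\epsilon$. The bounded function $\psi(x,y)=g(x)+\phi(x,y)-\Gamma(x)$ therefore satisfies
$$\|\Pi\psi\|_2\le R(g)^{1/2}+C\epsilon .$$

Let $\hat F_n$ be the empirical distribution function. For small $c>0$ put $d(F_1,F_2)^2=\int(F_1-F_2)^2e^{c|x|}dx$. By (2) and the uniform spectral gap, $\mathbf E_Sd(\hat F_n,F_S)^2\le C/n$ on $V_\delta$. From a countable $d$-dense subset of $V_\delta$, choose $\hat S$ minimizing $d(F_{\hat S},\hat F_n)$ up to $1/n$. Then $\mathbf E_Sd(F_{\hat S},F_S)^2\le C/n$. Define
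$$U_n(A)=\frac1n\sum_{i=1}^n\psi(Y_{i-1},Y_i)-\Theta(\hat S)+\mu_{\hat S}\Gamma .$$
By (14) and an integration by parts,
$$U_n(A)-\mu_S(A)=\Big[\frac1n\sum_{i=1}^n\psi(Y_{i-1},Y_i)-\mathbf E_S\psi\Big]+\int(\Gamma'_{S,\hat S}-\Gamma')(F_{\hat S}-F_S)\,dx .$$

By Lemma 3 and the Cauchy–Schwarz inequality, $n$ times the mean square of the last integral tends to zero with $\delta$, uniformly in $n$ and $S$.

The covariances of the summands in the bracket decay geometrically, uniformly on $V_\delta$. Each is continuous at $S_*$, because the law of a finite segment of the process is continuous in total variation. So $n$ times the mean square of the bracket tends to $\|\Pi\psi\|_2^2$ as $n\to\infty$ and then $\delta\to0$.

All these estimates are uniform in $A$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

## 5 The gap between the two bounds

**Theorem 3.** *Assume $\mathcal C$. For every $\Delta>0$ and every interval $A\ne\mathbb R$ of positive length,*
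$$\widetilde R(1_A)>R(1_A).$$

The idea is that the efficient direction inherits the jump of $1_A$. Because of this jump, the efficient score is correlated with a local change of the diffusion coefficient.

*Proof.* **Step 1: three identities.** For $\theta\in C_c^\infty$,
$$\dot p^{L\theta,0}=(\theta(x)+\theta(y))\,\partial_tp+2\,\partial_t\dot p^{\theta,\theta}, \tag{17}$$
$$\dot p^{0,\,\theta''-2S_*\theta'}=2\dot p^{L\theta,0}-\theta'(x)\partial_xp-\theta'(y)\partial_yp, \tag{18}$$
$$L_x\dot p^{\theta,\theta}=\partial_t\dot p^{\theta,\theta}-\tfrac12\theta'(x)\partial_xp. \tag{19}$$
Identity (17) follows from (4) and from
$$\langle L\theta,G^xG^y\rangle=\langle\theta,\,2\lambda G^xG^y+(G^x)'(G^y)'\rangle-(\theta(x)+\theta(y))G^x(y).$$
For (18), put $\Phi(x)=x+z\theta'(x)$. The process $\Phi^{-1}(X)$ corresponds to $1+u=\Phi'f(\Phi)/f$ and $1+v=f(\Phi)/(\Phi'f)$, and it has $p^{u,v}(x,y)=p(\Phi(x),\Phi(y))$. Differentiate at $z=0$. Identity (19) is the derivative at $z=0$ of the backward equation for $p^{z\theta,z\theta}$.

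**Step 2: the efficient direction has a jump.** Let $g=1_A$, and let $a$ be a finite endpoint of $A$. The projection of $\Pi g$ on $\mathcal T$ is $\ell=\ell_{w,w}$ for some $w\in L^2(\mu)$. Write $D=D_{w,w}$, a symmetric function.

Suppose that $\widetilde R(g)=R(g)$. Then $\Pi g-\ell$ is orthogonal to every $\ell_{u,v}$, that is,
$$\langle\ell,\ell_{u,v}\rangle=\langle g-\mu g,u\rangle,\qquad u,v\in C_c^\infty .$$
Taking $u=0$ and then $v=0$, and using (10), we obtain
$$\langle D,D_{0,v}\rangle=0,\qquad \langle\ell,D_{u,0}\rangle=\langle r,u\rangle,\quad\text{where } r=g-\mu g-w+P_\Delta w. \tag{20}$$
By (17), (7) and (8), $\|D_{L\theta,0}\|_2\le C\|\theta\|_2$ for $\theta$ supported in a fixed compact set. So $Lr\in L^2_{\rm loc}$ in the sense of distributions, and $r$ has a continuous version. The function $P_\Delta w$ is continuous too. Hence $w-g$ has a continuous version.

**Step 3: a local perturbation.** Choose $Z_1\in C_c^\infty$ with $Z_1'(0)=1$, and put $Z(x)=hZ_1((x-a)/h)$. As $h\to0$,
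$$\|Z\|_q+\|Z'\|_q\to0\qquad\text{for every }q<\infty .$$
Write $b_1=\partial_xp_\Delta/p_\Delta$ and $b_2=\partial_tp_\Delta/p_\Delta$.

We have
$$(Z'',Z'')=(2LZ,0)+(0,Z''-2S_*Z')+(-2S_*Z',2S_*Z').$$
Apply (17) and (18) with $\theta=Z$ to the first two pairs, and differentiate in $t$. Then (7) and (8) give
$$\|\partial_t\dot p_\Delta^{Z'',Z''}/p_\Delta\|_2\le C(\|Z\|_2+\|Z'\|_2)\to0 .$$
Now take $v=\theta''-2S_*\theta'$ with $\theta=Z''$ in the first equation of (20). By (17), (18) and the symmetry of $D$,
$$\langle D,Z'''(x)b_1\rangle=2\langle D,Z''(x)b_2\rangle+o(1). \tag{21}$$

**Step 4: evaluation of both sides.** Call a smooth function $e(x,y)$ *tame* if $\mathbf E^x|\partial_x^je(x,X_\Delta)|^q$ is locally bounded in $x$, for all $j$ and $q$. By (7), $b_1$ and $b_2$ are tame. Tameness is preserved by $\partial_x$ and by multiplication by smooth functions of $x$.

Let $\phi=\zeta(x)e(x,y)$, with $\zeta\in C_c^\infty$ and $e$ tame. Multiply (19) by $\phi$ and integrate by parts in $x$. For $w\in C_c^\infty$ this gives
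$$\langle D,L_x\phi\rangle=\langle\partial_t\dot p_\Delta^{w,w}/p_\Delta,\phi\rangle+\big\langle w(x),\,b_2\phi+\tfrac12b_1\partial_x\phi\big\rangle. \tag{22}$$
The identity extends to our $w\in L^2(\mu)$. Indeed, (9) controls the left side, and (8) with Hölder's inequality gives
$$\|\partial_t\dot p_\Delta^{w,w}/p_\Delta\|_{3/2}\le C\|\varpi^2w\|_{3/2}\le C\|w\|_2 .$$
Note that
$$L_x\phi=\tfrac12\zeta''e+\zeta'(\partial_xe+S_*e)+\zeta L_xe .$$

With $\zeta=Z$, every term of (22) that does not contain $Z''$ tends to zero. So $\langle D,Z''(x)e\rangle\to0$ for every tame $e$. In particular, the right side of (21) tends to zero.

With $\zeta=Z'$ and $e=b_1$, the same fact and (22) give
$$\langle D,Z'''(x)b_1\rangle=\int wZ''Jf\,dx+o(1),\qquad J(x)=\mathbf E^xb_1(x,X_\Delta)^2 .$$
By (7), $J$ is continuous. It is positive, because
$$\partial_x\mathbf E^xX_\Delta=\mathbf E^x\exp\int_0^\Delta S_*'(X_s)\,ds>0 .$$
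Since $Z''(x)=h^{-1}Z_1''((x-a)/h)$, Step 2 shows that the integral tends to
$$J(a)f(a)\,\{g(a-)-g(a+)\}\ne0 .$$
This contradicts (21). ∎

We now return to the risk used by Negri (2006), normalized by $n$. For a finite nonzero measure $\nu$ on $\mathbb R$, put
$$\rho_n(\bar F_n,F_S)=n\,\mathbf E_S\int(\bar F_n(a)-F_S(a))^2\,\nu(da).$$
Let $\rho_*$ and $\tilde\rho_*$ be the $\nu$-integrals of $R(1_{(-\infty,a]})$ and $\widetilde R(1_{(-\infty,a]})$. Both integrands are bounded and continuous in $a$. Theorems 1, 2 and 3 give the main conclusion.

**Corollary.** *Assume $\mathcal C$ and fix $\Delta>0$. For each $n$, let $\tilde F_n$ be an estimator of $F_S$ that is unbiased on some vicinity $V_{\delta_n}$, $\delta_n>0$. Then*
$$\liminf_{n\to\infty}\rho_n(\tilde F_n,F_{S_*})\ \ge\ \tilde\rho_*\ >\ \rho_*\ \ge\ \lim_{\delta\to0}\limsup_{n\to\infty}\ \inf_{\bar F_n}\sup_{S\in V_\delta}\rho_n(\bar F_n,F_S).$$
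*In particular, $\tilde F_n$ is not asymptotically efficient at $S_*$.*

We do not know whether $\tilde\rho_*$ is itself attained by unbiased estimators.

## 6 Examples

**Example 1.** Condition $\mathcal C$ holds for the Ornstein–Uhlenbeck drift $-x$, for the bounded drift $-\tanh x$, and for the bistable drift $-x+2\tanh x$.

By Itô's formula, each estimator studied by Negri (2006) is the empirical distribution function plus a term $(G_a(X_T)-G_a(X_0))/T$, with $G_a$ a known function. If $G_a$ is integrable, the sampled version $\hat F_n(a)+(G_a(Y_n)-G_a(Y_0))/(n\Delta)$ is still unbiased. The Corollary shows that it is no longer efficient for these drifts, and that no other unbiased correction can restore efficiency.

**Example 2.** For increments of $F_S$ the loss is unbounded. Fix $\Delta>0$. Let $f_0$ be the invariant density of a drift that satisfies $\mathcal C$ and vanishes on $[-1,1]$. For small $\varepsilon$, put $A=[0,\varepsilon]$ and $A'=[-\varepsilon^3,\varepsilon+\varepsilon^3]$. Take $f\propto mf_0$, where $m$ is smooth, $\varepsilon\le m\le1$, $m=\varepsilon$ on $A$ and $m=1$ outside $A'$. The drift $S_*=f'/(2f)$ satisfies $\mathcal C$, and $\mu(A)\asymp\varepsilon^2$. We claim that, with constants independent of $\varepsilon$,
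$$\widetilde R(1_A)\ge c\,\mu(A),\qquad R(1_A)\le C\mu(A)^2. \tag{23}$$

We have $\int_{A'}dx/f\le C$. By Muckenhoupt's criterion, the spectral gap is therefore bounded below uniformly in $\varepsilon$. For the same reason, $|\psi(z)|\le C(\|\psi\|_2+\|\psi'\|_2)$ for $z\in A$.

*The first inequality.* The last bound and the spectral theorem give $\|\partial_t^kp_t^z\|_2\le C$ for $z\in A$, $k\le3$ and $\Delta/4\le t\le2\Delta$. Taylor's formula for the positive function $t\mapsto p_t(z,y)$ gives Glaeser's (1963) inequality
$$\frac{(\partial_tp_t)^2}{p_t}\le C\sup_{\Delta/4\le\tau\le2\Delta}\big(p_\tau+|\partial_\tau^2p_\tau|\big),\qquad \Delta/2\le t\le\Delta .$$
Integrating in $y$, we get $\mathbf E^z(\partial_tp_t/p_t)^2\le C$ for these $z$ and $t$. The proof of (8) then gives $\|\ell_{u,0}\|_2\le C\|u\|_2$ for $u$ supported in $A$. In (12), choose $v=0$ and a smooth $u$ with $0\le u\le1_A$ and $\mu u\ge\mu(A)/2$. This proves the first inequality.

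*The second inequality.* Let $\alpha$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-3]$ and to $1$ on $[-2,\infty)$. Apply Lemma 3 to $\phi=\alpha(x)\alpha(y)$. By (15), $R(\Gamma)\le\|\Pi\phi\|_2^2\le C$.

Since $L\alpha$ does not depend on $\varepsilon$, we have $|\dot\alpha_s|\le C$. Put
$$j_s=f(0)\alpha_s'(0)=2\int_{-\infty}^0P_sL\alpha\,d\mu,\qquad K_\varepsilon=\int_0^\Delta j_sj_{\Delta-s}\,ds .$$
The semigroup preserves monotonicity, so $j_s\ge0$. We have $f\alpha_s'=j_s+O(\varepsilon^2)$ on $A$, $|\alpha_s'|\le C/f$ on $A'$, and $|\alpha_s'|\le C$ elsewhere. Moreover $\int_{A'\setminus A}f^{-3}dx\le C$. Hence (16) gives
$$\Big\|\Gamma+\frac{K_\varepsilon}{2f(0)^2}\,1_A\Big\|_2\le C .$$
The functional $R^{1/2}$ is a seminorm bounded by $C\|\cdot\|_2$, and $f(0)\asymp\varepsilon$. Thus $K_\varepsilon^2R(1_A)\le C\varepsilon^4$.

It remains to see that $K_\varepsilon$ stays away from zero. The functions $j_s$ are holomorphic and uniformly bounded for $\operatorname{Re}s>0$. If $K_\varepsilon\to0$ along a sequence, a locally uniform limit $j$ satisfies $j_sj_{\Delta-s}=0$ on $(0,\Delta)$, so it vanishes identically. But as $t\to\infty$,
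$$\int_0^tj_s\,ds=2\int_{-\infty}^0(P_t\alpha-\alpha)\,d\mu\ \longrightarrow\ 2\mu((0,\infty))(1-\mu\alpha)\ge c,$$
uniformly in $\varepsilon$, by the spectral gap. This contradiction proves (23).

By Theorems 1 and 2, the asymptotic variance at $S_*$ of every unbiased estimator of $F_S(\varepsilon)-F_S(0)$ is at least $c\varepsilon^{-2}$ times the local minimax risk. The process is seldom observed in $A$, but it often crosses $A$. When the diffusion coefficient is known, the frequency of the crossings reveals the mass of $A$, and unbiased estimators cannot use this information.
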